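# Clarke Stationarity for Difference of Submodular Minimization in Strongly Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Lovász extension turns difference of submodular (DS) minimization into a difference of convex (DC) program. Algorithms for this program are analyzed through critical sets, which depend on the decomposition, and strong critical sets, which are intractable. We ask how hard it is to reach the classical notion between the two, Clarke stationarity. We first show that one iteration of the unregularized DC algorithm already gives a critical set. We then prove that, for an *arbitrary* set function given by an evaluation oracle, an exact Clarke stationary vertex of the Lovász extension can be computed in deterministic strongly polynomial time. The output is no worse than a given initial set and comes with a certificate. Strongly polynomial submodular minimization is a special case. We also obtain a strongly polynomial form of Weber's theorem on the core, and remove the additive error from the approximation guarantee of El Halabi and Jegelka.

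## 1. Introduction

Let $V=\{1,\dots,d\}$, and let $G,H$ be normalized submodular functions on $V$. We consider the problem

$$\min_{X\subseteq V}F(X):=G(X)-H(X).\tag{1}$$

Every normalized set function has such a decomposition (Narasimhan & Bilmes, 2005), so in general one aims for local guarantees. These can be hard too. Finding a set that no single insertion or deletion improves is PLS-complete (Iyer & Bilmes, 2012), and needs $2^{\Omega(d)}$ evaluations in the oracle model (Aldous, 1983).

El Halabi, Orfanides and Hoheisel (2023) approached (1) through the equivalent DC program

$$\min_{x\in[0,1]^d}f_L(x)=g_L(x)-h_L(x),\tag{2}$$

where the subscript denotes the Lovász extension. They analyzed the DC algorithm (DCA), which converges to critical points, and its complete form, which converges to strong critical points but has intractable subproblems.

The usual first-order condition for a Lipschitz problem such as (2) is Clarke stationarity. It lies between these two notions and depends only on $F$. If $F$ is submodular, it means global optimality, however $F$ is decomposed. This leads to our question: *can an exact Clarke stationary point of (2) be found efficiently?* We show that it can, with no assumption on $F$. Our contributions are as follows.

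- Without regularization, every integral iterate of DCA after the initial point is critical (Proposition 3.1).
- A Clarke stationary set, no worse than any given set, can be found in strongly polynomial time, with a certificate of at most $d$ permutations (Theorem 4.1).
- Testing whether a *given* set is Clarke stationary takes $\Omega(2^d)$ evaluations (Proposition B.2).
- We derive strongly polynomial algorithms for approximately submodular minimization and for Weber's theorem, and extend the main result to distributive lattices (Appendix C).

### 1.1 Additional related work

Strongly polynomial submodular minimization goes back to Grötschel, Lovász and Schrijver (1988). Later algorithms include those of Schrijver (2000), Iwata et al. (2001), Dadush et al. (2018), Jiang (2022) and Ene and Nguyen (2026). Their analyses use submodularity. Exact methods for linear systems given by an oracle (Dadush et al., 2026) depend on a condition number of the constraint matrix, which in our setting depends on the values of $F$. El Halabi and Jegelka (2020) applied the subgradient method to nonconvex Lovász extensions, with an iteration bound polynomial in $1/\epsilon$.

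For Lipschitz functions, Zhang et al. (2020) and Davis et al. (2022) compute approximate Goldstein stationary points at a cost polynomial in $1/\epsilon$. Like ours, their methods alternate between descending and certifying, and Davis et al. use cutting planes for this. Getting near an approximately Clarke stationary point takes exponentially many queries in general (Kornowski & Shamir, 2022). Testing Clarke stationarity of piecewise affine functions is NP-hard (Tian & So, 2025).

Weber (1988) proved that the core of any cooperative game lies in the convex hull of its marginal vectors. Our main subroutine makes this theorem algorithmic. It borrows four ideas:

- the separation argument of Derks (1992);
- the extraction of certificates from an ellipsoid run (Grötschel et al., 1988);
- the contraction of pairs of elements (Iwata et al., 2001);
- the device of lowering the two end values of a set function (see Dadush et al., 2018).

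The new step, Lemma 5.3, undoes contractions without submodularity.

## 2. Preliminaries

**Notation.** We write $\mathbf 1_X$ for the indicator vector of $X$, $e_p=\mathbf 1_{\{p\}}$, and $y(A)=\sum_{i\in A}y_i$. For a permutation $\sigma$, let $S^\sigma_k=\{\sigma(1),\dots,\sigma(k)\}$. We say that $\sigma$ *passes through* $X$ if $S^\sigma_{|X|}=X$.

An algorithm is *strongly polynomial* if it uses $\mathrm{poly}(d)$ evaluations, arithmetic operations and comparisons and, on rational inputs, only produces numbers of size polynomial in $d$ and the size of the function values.

Distributions with supports of sizes $n_1,\dots,n_l$ have a coupling with support of size at most $1+\sum_i(n_i-1)$. It is obtained by sampling all of them from one uniform variable in $[0,1]$. We call it the *sparse coupling*.

**DS minimization.** A set function is *normalized* if $F(\emptyset)=0$. Its *marginal vector* $y_F^\sigma$ has entries

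$$(y^\sigma_F)_{\sigma(k)}=F(S^\sigma_k)-F(S^\sigma_{k-1}).$$

The Lovász extension is $f_L(x)=\langle y^\sigma_F,x\rangle$, where $\sigma$ sorts $x$ in non-increasing order. Since $f_L$ is linear on each sorting cone, its Clarke subdifferential at a vertex is

$$\partial_Cf_L(\mathbf 1_X)=\operatorname{conv}\{y_F^\sigma:\sigma\text{ passes through }X\}.$$

If $F$ is submodular, this is the convex subdifferential. In that case the marginal vectors are the vertices of the base polytope $B(F)$, whose support function is $f_L$ (Bach, 2013).

A set $X$ is a *local minimum* if no insertion or deletion of one element lowers $F$. It is a *strong local minimum* if no subset or superset has a lower value.

**DC programming.** Let $g=g_L+\delta_{[0,1]^d}$ and $h=h_L$, where $\delta$ is the convex indicator function. We write $\partial_\epsilon$ for the $\epsilon$-subdifferential. The normal cone of the cube at $\mathbf 1_X$ is

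$$N_X=\{v:\ v_i\ge0\text{ for }i\in X,\ \ v_i\le 0\text{ for }i\notin X\}.$$

**Definition 2.1.** A set $X$ is

a) *$\epsilon$-critical* if $\partial_\epsilon g(\mathbf 1_X)\cap\partial h(\mathbf 1_X)\neq\emptyset$, and *critical* if this holds with $\epsilon=0$;

b) *Clarke stationary* if $0\in\partial_Cf_L(\mathbf 1_X)+N_X$;

c) *strong critical* if $\partial h(\mathbf 1_X)\subseteq\partial g(\mathbf 1_X)$.

Strong criticality implies Clarke stationarity, which implies criticality for every decomposition (see Pang et al., 2017). Adding $\frac\rho2\|\cdot\|^2$ to both $g$ and $h$ does not change the exact notions.

A *certificate* of Clarke stationarity is a distribution on permutations through $X$ whose mean marginal vector $y$ satisfies

$$y_i\le0\quad(i\in X),\qquad y_i\ge 0\quad(i\notin X).\tag{3}$$

Such a vector satisfies

$$F(X)=y(X)\le y(A)\quad\text{for all }A\subseteq V.\tag{4}$$

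## 3. Criticality via One Step of DCA

Unregularized DCA with integral iterates picks $y^k\in\partial h(\mathbf 1_{X^k})\subseteq B(H)$, and lets $X^{k+1}$ minimize $G-y^k$. Criticality does not require this process to converge.

**Proposition 3.1.** *Let $y\in B(H)$, and let $X$ minimize $G(S)-y(S)$ up to an additive error $\epsilon\ge0$. Then $X$ is $\epsilon$-critical.*

*Proof.* We claim that $y\in\partial h(\mathbf 1_X)-N_X$. Otherwise, some $w$ strictly separates $y$ from this polyhedron, with $y$ on the larger side. Then $w\ge 0$ on $X$, $w\le0$ outside $X$, and $\langle w,y\rangle>\langle w,y^\sigma_H\rangle$ for every $\sigma$ through $X$. By the sign pattern, one such $\sigma$ sorts $w$. This gives $\langle w,y\rangle>h_L(w)$, contradicting $y\in B(H)$.

So $y+v\in\partial h(\mathbf 1_X)$ for some $v\in N_X$. By assumption, $y\in\partial_\epsilon g(\mathbf 1_X)$. Since $\langle v,x-\mathbf 1_X\rangle\le0$ on the cube, we also have $y+v\in\partial_\epsilon g(\mathbf 1_X)$. ∎

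The convergence theorem of El Halabi et al. (2023, Theorem 3.1) says more than criticality, because it identifies $y^k$ itself as the common subgradient. Even so, DCA can stop at a local minimum that is arbitrarily worse than every Clarke stationary set (Example B.1).

## 4. Clarke Stationarity via Balancing

We now state the main result.

**Theorem 4.1.** *There is a deterministic strongly polynomial algorithm which, given an evaluation oracle for any normalized $F:2^V\to\mathbb R$ and a set $X^0$, returns a Clarke stationary set $X$ with $F(X)\le F(X^0)$, and a certificate supported on at most $d$ permutations.*

The algorithm uses the following subroutine, which we construct in Section 5.

**Theorem 4.2 (Balancing).** *Let $|U|=n\geq1$, and let $Q:2^U\to\mathbb R$ satisfy $Q(\emptyset)=Q(U)=0$. There is a deterministic strongly polynomial algorithm that returns either*

a) *a set $\emptyset\ne S\subsetneq U$ with $Q(S)\le0$, or*

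b) *a distribution on at most $n$ permutations of $U$ with $\mathbb E\,y^\sigma_Q=0$.*

For $X\subsetneq Y$, define $Q_{X,Y}$ on $U=Y\setminus X$ to be zero on $\emptyset$ and $U$, and otherwise

$$Q_{X,Y}(S)=F(X\cup S)-\min\{F(X),F(Y)\}.$$

**Algorithm 1.**

1. Set $X\gets\emptyset$. Set $Y\gets X^0$ if $F(X^0)<0$, and $Y\gets V$ otherwise.
2. If $X=V$, return $X$. Otherwise apply Theorem 4.2 to $Q_{X,Y}$.
3. If it returns a set $S$, set $Y\gets X\cup S$ and go to step 2.
4. Otherwise record the distribution. If $F(Y)>F(X)$, return $X$. If not, set $X\gets Y$, then $Y\gets V$, and go to step 2.

*Proof of Theorem 4.1.* The set $X$ only grows, and while it stays fixed, $Y$ shrinks at each call. So there are at most $d(d+1)/2$ calls.

At all times, $Y=V$ or $F(Y)\le F(X)$. The value $\nu=\min\{F(X),F(Y)\}$ is initially at most $F(X^0)$, never increases, and equals $F(X)$ at termination.

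Consider a recorded interval $[X,Y]$ and a permutation $\sigma$ of $U=Y\setminus X$, with first element $p$ and last element $q$. The marginal gains of $F$ along $\sigma$, starting from $X$, form the vector

$$y^\sigma_{Q_{X,Y}}-(F(X)-\nu)\,e_p+(F(Y)-\nu)\,e_q .$$

Under the recorded distribution, its mean is nonpositive if $F(Y)\le F(X)$, and nonnegative otherwise.

The recorded intervals of the first kind form a chain from $\emptyset$ to the returned set $X$. If $X\ne V$, there is one further interval, $[X,V]$, and it is of the second kind. Take the sparse coupling of the recorded distributions and concatenate the permutations. The result is supported on at most $1+\sum(|U|-1)\le d$ permutations through $X$, and it satisfies (3). ∎

## 5. Balancing in Strongly Polynomial Time

The case $n=1$ of Theorem 4.2 is trivial, so let $n\ge2$. Call $Q$ *positive* if it vanishes on $\emptyset$ and $U$ and is positive elsewhere. The algorithm stops with outcome (a) as soon as it evaluates a suitable set. Until then, its run is also a run on some positive function. We may therefore assume that $Q$ is positive.

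When the values of $Q$ have very different magnitudes, it is natural to contract elements that are expensive to separate. But a permutation of the contracted ground set is only an ordered partition of $U$. Ordering its blocks is a new balancing problem for each partition, and solving these problems recursively can take exponential time. Instead, we allow unordered blocks at a cost, and shrink all of them one round at a time.

**Faces, arcs and plans.** A *face* is an ordered partition $\phi=(B_1,\dots,B_l)$ of $U$ into nonempty blocks. Its *width* is $\max_j|B_j|$. Let $P_j=B_1\cup\dots\cup B_j$, $P_0=\emptyset$, and $u_B=\mathbf 1_B/|B|$.

*Prices* are numbers $r_{pq}=r_{qp}>0$ for $p\neq q$ in $U$. Let $r(B)$ be the largest price within $B$, with $r(B)=0$ for singletons. The *vector* and the *cost* of a face are

$$a(\phi)=\sum_j\big(Q(P_j)-Q(P_{j-1})\big)u_{B_j},\qquad c_r(\phi)=\sum_j\big(Q(P_j)+Q(P_{j-1})\big)r(B_j).$$

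A face of width one is a permutation $\sigma$, with vector $y^\sigma_Q$ and cost zero. An *arc* is an ordered pair $pq$ with $p\ne q$. It has vector $e_p-e_q$ and cost $r_{pq}$.

A *plan* is a formal nonnegative combination of faces and arcs. Its vector and cost are defined by linearity, and its *mass* is the total coefficient of its faces. Costs are nonnegative, and are monotone and homogeneous in $r$.

**Definition 5.1.** An *$(\eta,k)$-system* for $Q$ consists of prices $r$ and, for every arc $pq$, a plan $\Lambda_{pq}$ whose faces have width at most $k$, such that

$$a(\Lambda_{pq})=e_p-e_q,\qquad c_r(\Lambda_{pq})\le\eta\, r_{pq}.$$

In words, every arc can be replaced by a plan that costs a small fraction of its price.

**Theoretical guarantees.** Three lemmas construct a system, reduce its width, and extract the distribution. Their operation counts are polynomial in $n$, the number of input terms, and the encoding length of the rational number $\eta$.

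**Lemma 5.2.** *For positive $Q$ and $\eta\in(0,1)$, one can compute an $(\eta,n-1)$-system in which every plan has positive mass.*

*Proof sketch.* An ellipsoid run on normalized marginal vectors finds a pair $p,q$ for which both $\pm(e_p-e_q)$ are nearly generated by marginal vectors. We contract this pair and repeat, giving later pairs much higher prices. The full proof is in Appendix A.1.

**Lemma 5.3.** *From an $(\eta,k)$-system with $k\geq2$ and $\eta\le1/3$, one can compute a $(3\eta,k-1)$-system. Its number of terms is bounded by a polynomial in $n$ and the encoding length of $\eta$, independently of the input system.*

*Proof sketch.* Apply Lemma 5.2 inside each block, and substitute the resulting plans for the block. These plans are cheap only if prices inside the block are lowered. We lower them just far enough that the same substitution also supplies cheap plans for the arcs whose prices fell. The full proof is in Appendix A.2.

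**Lemma 5.4.** *From an $(\eta,1)$-system with $\eta<1$, one can compute a distribution as in Theorem 4.2(b).*

*Proof.* Let $M_{pq,ij}$ be the coefficient of arc $ij$ in $\Lambda_{pq}$. Let $E$ be the matrix with rows $e_p-e_q$, and let row $pq$ of $W$ be the vector of the face part of $\Lambda_{pq}$. Then $E=W+ME$, and each row of $W$ is a nonnegative combination of marginal vectors.

We have $M\geq 0$ and $Mr\le\eta r$ with $r>0$. Hence $(I-M)^{-1}=\sum_{t\ge0}M^t$ exists and is nonnegative. The identity $E=(I-M)^{-1}W$ expresses both $e_p-e_q$ and $e_q-e_p$ as nontrivial nonnegative combinations of marginal vectors. Add the two and normalize. All marginal vectors lie in the hyperplane $y(U)=0$, so Carathéodory reduction leaves at most $n$ of them. ∎

*Proof of Theorem 4.2.* Lemma 5.2 gives a $(3^{-n},n-1)$-system. After $n-2$ applications of Lemma 5.3 we have a $(1/9,1)$-system, and Lemma 5.4 applies. Every $\eta$ used has encoding length $O(n)$, so the operation count is polynomial in $n$. Appendix A.3 bounds the sizes of the numbers. ∎

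**Computational complexity.** Balancing calls Lemma 5.2 $O(n^5)$ times, and each call runs the ellipsoid method fewer than $n$ times. The resulting polynomial has high degree, and we have not tried to reduce it.

## 6. Conclusion

The three stationarity notions for (2) have very different costs. A critical set takes one submodular minimization. A Clarke stationary set can be found in strongly polynomial time for every set function. A strong critical set takes exponentially many evaluations (Appendix B). Our algorithm is not designed for practical use, and it would be interesting to find a combinatorial one of low degree.

## A. Proofs of Section 5

For nonempty $A,A'\subseteq U$, let $[A\to A']$ be the plan that gives coefficient $1/(|A||A'|)$ to each arc $pq$ with $p\in A$, $q\in A'$ and $p\neq q$. Its vector is $u_A-u_{A'}$, and its cost is at most $r(A\cup A')$.

### A.1 Proof of Lemma 5.2

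We use the following result of Grötschel et al. (1988, Theorem 6.4.1). Suppose a polyhedron is defined by inequalities of encoding length at most $b$, and an oracle returns a violated one for any point outside it. Then emptiness can be decided deterministically in oracle time polynomial in $b$ and the dimension. If the polyhedron is empty, the inequalities returned during the run already have no common solution, since the run is also valid for the polyhedron they define.

Write $T(\sigma)=\sum_kQ(S^\sigma_k)$ and $\Gamma_m=24\cdot4^{\binom m2}$.

**Lemma A.1.** *Let $Q$ be positive on $m\ge2$ elements, and let $\varepsilon\in(0,1/2]$ be rational. With a number of operations polynomial in $m$ and the encoding length of $\varepsilon$, one can find $p\ne q$ and two plans, with vectors $e_p-e_q$ and $e_q-e_p$, such that in each plan:*

a) *all faces are permutations, and their coefficients satisfy $\sum_\sigma\lambda_\sigma T(\sigma)\le\Gamma_m$;*

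b) *the arcs have total coefficient at most $\Gamma_m\varepsilon$.*

*Proof.* Since $Q$ vanishes at both ends,

$$y^\sigma_Q/T(\sigma)=\sum_{k=1}^{m-1}\theta_k\,(e_{\sigma(k)}-e_{\sigma(k+1)}),\qquad \theta_k=Q(S_k^\sigma)/T(\sigma),$$

where the $\theta_k$ are positive and sum to one. By bisection, round each $\theta_k$ down to a number $\tilde\theta_k$ with $\lceil\log_2(m/\varepsilon)\rceil$ binary places. Set

$$v^\sigma=\sum_k\tilde\theta_k(e_{\sigma(k)}-e_{\sigma(k+1)}).$$

Then $\sum_k\tilde\theta_k\ge1/2$. Moreover, $v^\sigma$ is the vector of a plan consisting of $\sigma$, with coefficient $1/T(\sigma)$, and arcs of total coefficient at most $\varepsilon$.

Define

$$K=\{w\in\mathbb R^m:\ \langle v^\sigma,w\rangle\le1\ \ \forall\sigma,\quad w_i-w_j\le1/\varepsilon\ \ \forall i\ne j\}.$$

Consider the following system, with one vector variable $w^{pq}$ for each arc:

$$w^{pq}\in K,\qquad (w^{pq}_p-w^{pq}_q)+(w^{qp}_q-w^{qp}_p)\ge\Gamma_m\qquad(p\neq q).\tag{5}$$

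We show how to find a violated inequality for *every* tuple $(w^{pq})$. The inequalities of the second kind can be checked directly, so suppose they hold.

Number the unordered pairs by $t=1,\dots,D$, where $D=\binom m2$, and let $\ell_t(w)=w_p-w_q$ for the $t$-th pair. Let $z^t$ be a member of the tuple that maximizes $|\ell_t|$. Its value $L_t=|\ell_t(z^t)|$ is at least $\Gamma_m/2$. Choose $\xi_1,\dots,\xi_D\in\{0,1\}$ in order, so that

$$\Big|\ell_t\Big(\sum_{s\le t}4^{-s}\xi_sz^s\Big)\Big|\ge 4^{-t}L_t/2 .$$

This is possible because the two choices of $\xi_t$ give values that differ by $4^{-t}L_t$.

Put $w=\sum_{s\le D}4^{-s}\xi_sz^s$. The terms with $s>t$ change $\ell_t$ by at most $4^{-t}L_t/3$. Hence $|\ell_t(w)|\ge4^{-t}L_t/6\ge2$ for every $t$. If $\sigma$ sorts $w$, it follows that $\langle v^\sigma,w\rangle\ge1$. Since $\sum_s4^{-s}<1$, some $z^s$ satisfies $\langle v^\sigma,z^s\rangle>1$, which is a violated inequality.

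Thus (5) is infeasible, and the ellipsoid method finds an infeasible subsystem of polynomial size. Define $K'$ like $K$, but using only the permutations in this subsystem. System (5) remains infeasible with $K'$ in place of $K$, and it decouples over unordered pairs. So some pair satisfies

$$\max_{w\in K'}(w_p-w_q)+\max_{w\in K'}(w_q-w_p)<\Gamma_m.$$

Both maxima are nonnegative, since $0\in K'$, so each is below $\Gamma_m$.

We find this pair, and optimal dual solutions, by solving explicit linear programs. Their encoding lengths are bounded independently of the values of $Q$. The dual solution for the first maximum consists of $\zeta_\sigma,f_{ij}\ge0$ with

$$\sum_\sigma\zeta_\sigma v^\sigma+\sum_{ij}f_{ij}(e_i-e_j)=e_p-e_q,\qquad \sum_\sigma\zeta_\sigma+\frac1\varepsilon\sum_{ij}f_{ij}\le\Gamma_m.$$

Replacing each $v^\sigma$ by its plan gives (a) and (b). The second maximum gives the plan for $e_q-e_p$. ∎

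*Proof of Lemma 5.2.* Let $\Gamma=\Gamma_n$, $R=4\Gamma/\eta$ and $\varepsilon=R^{-n}$. Start from the partition of $U$ into singletons. At step $t=1,\dots,n-1$, restrict $Q$ to unions of the current blocks, and regard it as a positive function on the set of blocks. Lemma A.1 gives two blocks $I,J$ and two plans. Set $r_{pq}=R^t$ for all $p\in I$ and $q\in J$, and merge $I$ with $J$.

This defines all prices. Every block $B$ present at the start of step $t$ has $r(B)\le R^{t-1}$, and $r(U)=R^{n-1}$.

Lift the plan for $e_I-e_J$ to $U$ as follows. Read each permutation $\sigma$ of the blocks as a face. This face has width at most $n-1$ and cost at most $2T(\sigma)R^{t-1}$. Replace each arc between blocks $A,A'$ by $[A\to A']$. On vectors, this lifting is the linear map $e_B\mapsto u_B$, so the lifted plan has vector $u_I-u_J$.

For $p\in I$ and $q\in J$, add $[\{p\}\to I]$ and $[J\to\{q\}]$. The resulting plan has vector $e_p-e_q$ and cost at most

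$$2\Gamma R^{t-1}+\Gamma\varepsilon R^{n-1}+2R^{t-1}\le4\Gamma R^{t-1}=\eta\,r_{pq}.$$

The arc $qp$ is treated in the same way.

Finally, $\Gamma\varepsilon<1$, so the arcs in Lemma A.1 cannot produce $e_I-e_J$ on their own. Every plan therefore has positive mass. ∎

### A.2 Proof of Lemma 5.3

We need two operations on plans.

**Compression.** Suppose the vectors of the terms of a plan are linearly dependent. Choose the sign of a dependence so that it does not increase the cost and has a negative entry. This is possible because costs are nonnegative. Move the coefficients along it until one vanishes, and repeat. The final plan has the same vector, no larger cost, and linearly independent term vectors. These lie in the hyperplane $y(U)=0$, so at most $n-1$ terms remain.

**Substitution.** A *slot* $s$ of a plan $\Lambda$ is a face in the support of $\Lambda$ together with one of its blocks $B_s$ of size at least two. Let $\lambda_s>0$ be the coefficient of the face, and let $P_s$ be the union of the blocks before $B_s$. Define a positive function $Q_s$ on $B_s$ by

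$$Q_s(S)=Q(P_s\cup S)\quad(\emptyset\neq S\subsetneq B_s),\qquad Q_s(\emptyset)=Q_s(B_s)=0.$$

We write $a^s$ and $c^s_r$ for vectors and costs with respect to $Q_s$, extending vectors by zero outside $B_s$.

**Lemma A.2.** *Suppose each slot $s$ of $\Lambda$ is given a plan $\Psi_s$ for $Q_s$ of mass one. Then one can compute a plan $\Lambda[\Psi]$ for $Q$ such that, for all prices $r$,*

$$a(\Lambda[\Psi])=a(\Lambda)+\sum_s\lambda_sa^s(\Psi_s),\qquad c_r(\Lambda[\Psi])\le2c_r(\Lambda)+\sum_s\lambda_sc^s_r(\Psi_s).$$

*Each block occurring in $\Lambda[\Psi]$ is a singleton or occurs in some $\Psi_s$. The number of terms is polynomial in $n$ and the number of input terms.*

*Proof.* Fix a face $\phi$ of $\Lambda$. For each of its slots $s$, choose a face $\psi_s=(C_1,\dots,C_l)$ of $B_s$, and replace $B_s$ by $C_1,\dots,C_l$.

Put $\alpha=Q(P_s)$ and $\beta=Q(P_s\cup B_s)$. The block $B_s$ contributed $(\beta-\alpha)u_{B_s}$ to the vector of $\phi$, and $(\alpha+\beta)r(B_s)$ to its cost. The new blocks contribute, respectively,

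$$a^s(\psi_s)+\beta u_{C_l}-\alpha u_{C_1}\qquad\text{and}\qquad c^s_r(\psi_s)+\alpha\, r(C_1)+\beta\, r(C_l).$$

Add the arcs $\beta[B_s\to C_l]+\alpha[C_1\to B_s]$. The contribution to the vector becomes $a^s(\psi_s)+(\beta-\alpha)u_{B_s}$. The contribution to the cost is at most $c^s_r(\psi_s)+2(\alpha+\beta)r(B_s)$.

The face part of each $\Psi_s$ is a probability distribution. Average the construction over the sparse coupling of these distributions, and sum over $\phi$ with the coefficients of $\Lambda$. Finally, add the arcs of $\Lambda$ and the arcs of each $\lambda_s\Psi_s$. ∎

*Proof of Lemma 5.3.* Compress every plan $\Lambda_{ij}$. Each then has at most $n^2$ slots. Slots of different plans are treated as distinct. Let $\eta_0=\eta^2/(2n^2)$.

*Local systems.* For each slot $s$ of $\Lambda_{ij}$, use Lemma 5.2 to compute an $(\eta_0,|B_s|-1)$-system for $Q_s$. Denote its prices by $r^s$, its plans by $\Lambda^s_{pq}$, and their masses by $\mu^s_{pq}>0$. Set

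$$\Psi^s_{pq}=\Lambda^s_{pq}/\mu^s_{pq},\qquad\delta^s_{pq}=\lambda_s/\mu^s_{pq}.$$

The plan $\Psi^s_{pq}$ has mass one, and

$$\lambda_sa^s(\Psi^s_{pq})=\delta^s_{pq}(e_p-e_q),\qquad\lambda_sc^s_{r^s}(\Psi^s_{pq})\le\eta_0\,\delta^s_{pq}r^s_{pq}.\tag{6}$$

A system remains a system when all its prices are multiplied by a positive constant. Scale $r^s$ so that

$$\min_{p\ne q\in B_s}\ \delta^s_{pq}r^s_{pq}=r_{ij}/\eta.\tag{7}$$

For an arc $pq$ attaining this minimum, define

$$Z_s=\frac{\Lambda^s_{pq}+\Lambda^s_{qp}}{\mu^s_{pq}+\mu^s_{qp}}.$$

This plan has mass one and vector zero. Since $r^s$ is symmetric,

$$\lambda_sc^s_{r^s}(Z_s)\le2\eta_0\,\delta^s_{pq}r^s_{pq}=\eta\,r_{ij}/n^2.\tag{8}$$

*New prices.* Let $r'_{pq}$ be the minimum of $r_{pq}$ and of $r^s_{pq}$ over all slots $s$, of all plans, with $p,q\in B_s$. These prices are positive and symmetric. By monotonicity, every cost bound above remains true when the cost is evaluated at $r'$.

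*Plans for the old prices.* In $\Lambda_{ij}$, substitute $Z_s$ at every slot. By Lemma A.2 and (8), the result has vector $e_i-e_j$ and $r'$-cost at most

$$2\eta r_{ij}+\eta r_{ij}=3\eta\,r_{ij}.\tag{9}$$

*Plans for the local prices.* Let $s$ be a slot of $\Lambda_{ij}$, and let $pq$ be any arc within $B_s$. Substitute $\Psi^s_{pq}$ at $s$, and $Z_{s'}$ at every other slot $s'$. Add the arc $ji$ with coefficient one, and divide the whole plan by $\delta^s_{pq}$.

By Lemma A.2 and (6), the resulting vector is $e_p-e_q$. By (6) and (8), the $r'$-cost is at most

$$\frac{3\eta r_{ij}+r_{ij}}{\delta^s_{pq}}+\eta_0r^s_{pq}\ \le\ \big((1+3\eta)\eta+\eta_0\big)r^s_{pq}\ \le\ 3\eta\,r^s_{pq},\tag{10}$$

where the first inequality uses (7).

For each arc $pq$, keep the plan from (9) or (10) that corresponds to a price attaining the minimum $r'_{pq}$. Its cost is at most $3\eta r'_{pq}$. Its faces have width at most $k-1$, because $|B_s|\le k$. The bound on the number of terms follows from the initial compression and Lemmas 5.2 and A.2. ∎

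### A.3 Size of the numbers

Suppose the values of $Q$ are rational, of size at most $L$. The outputs of Lemma 5.2 have size $\mathrm{poly}(n,L)$ in every call, since each $Q_s$ takes only values of $Q$.

After compression, the coefficients of a plan are the unique solution of a linear system. Its columns are vectors of faces and arcs, and its right-hand side is $e_p-e_q$. Their size is therefore $\mathrm{poly}(n,L)$, with a bound independent of the round. The same then holds for the coefficients produced by substitution.

During compression, we compute each dependence from the term vectors alone. Each step then applies a linear map of polynomial size to the coefficients. There are polynomially many steps, so the intermediate sizes are also polynomial.

By (7), each new price is an old price times a number of size $\mathrm{poly}(n,L)$. There are fewer than $n$ rounds, so prices have polynomial size. Lemma 5.4 adds one matrix inversion and one Carathéodory reduction.

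## B. Remarks on Optimality Conditions

The first example shows that DCA can stop far from any Clarke stationary set.

**Example B.1.** Let $V=\{1,2,3\}$ and $\alpha>0$. With $[\cdot]$ denoting an indicator, put

$$F(S)=\alpha\big(2\,[\,|S\cap\{1,2\}|=1\,]-|S\cap\{1,2\}|+3\,[3\in S]\big).$$

This function is submodular. It equals $-2\alpha$ at $\{1,2\}$ and is positive on all other nonempty sets. By (4), its only Clarke stationary set is $\{1,2\}$.

Take $H(S)=2\alpha|S|(3-|S|)$ and $G=F+H$. For each $\sigma\in\{(1,3,2),(2,3,1),(3,1,2)\}$, we have $H-y^\sigma_H\ge0$ everywhere, and $H-y_H^\sigma\ge4\alpha$ at $\{1,2\}$. So $\emptyset$ is the unique minimizer of $G-y^\sigma_H$. DCA therefore stays at the local minimum $\emptyset$, even when it tries one permutation for each first element, as in El Halabi et al. (2023, Corollary 3.2).

Next, recognizing a Clarke stationary set is much harder than finding one.

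**Proposition B.2.** *Any randomized algorithm that decides, with success probability $2/3$, whether $\emptyset$ is Clarke stationary makes $\Omega(2^d)$ evaluations. This holds even if $F$ takes values in $\{-1,0,1\}$.*

*Proof.* Every marginal vector of $F_0(S)=[2\in S]-[1\in S]$ equals $e_2-e_1$. So $\emptyset$ is not Clarke stationary for $F_0$.

For a set $A$ with $1\in A$ and $2\notin A$, let $F_A$ agree with $F_0$ except that $F_A(A)=0$. List $A\setminus\{1\}$, then $1$, then $2$, then the remaining elements. The function $F_A$ vanishes along this chain, so $\emptyset$ is Clarke stationary for $F_A$. Distinguishing $F_0$ from all the $F_A$ is an unstructured search among $2^{d-2}$ sets. ∎

For $A\neq\{1\}$, the set $\emptyset$ is not a local minimum of $F_A$. Together with Example B.1, this shows that Clarke stationarity and local minimality are incomparable.

Finally, a strong critical set is a strong local minimum (El Halabi et al., 2023, Corollary 4.4). Let $F(S)=|S|$, except for one hidden nonempty set of value $-1$. The hidden set is the only strong local minimum, so finding a strong critical set takes $\Omega(2^d)$ evaluations.

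## C. Special Cases and Extensions

### C.1 Approximately submodular functions

Write $G(i\mid A)=G(A\cup\{i\})-G(A)$. The function $G$ is *$\alpha$-weakly DR-submodular* if $G(i\mid A)\ge\alpha G(i\mid B)$ for all $A\subseteq B$ and $i\notin B$. The function $H$ is *$\beta$-weakly DR-supermodular* if $H(i\mid B)\ge\beta H(i\mid A)$ for all such $A,B,i$.

**Corollary C.1.** *Let $F=G-H$, where $G$ and $H$ are normalized and non-decreasing, but not necessarily submodular. Suppose $G$ is $\alpha$-weakly DR-submodular and $H$ is $\beta$-weakly DR-supermodular. Using only evaluations of $F$, one can find in strongly polynomial time a set $X$ with*

$$F(X)\le \min_{A\subseteq V}\ \big(G(A)/\alpha-\beta H(A)\big).$$

*Proof.* Every marginal vector satisfies $y_F^\sigma(A)\le G(A)/\alpha-\beta H(A)$ for all $A$ (El Halabi & Jegelka, 2020, Lemma 1). Apply Theorem 4.1 and (4). ∎

El Halabi and Jegelka obtain this guarantee up to an additive $\epsilon$, in $O(d\,(G(V)+H(V))^2/\epsilon^2)$ subgradient iterations. If $F$ itself is submodular, then $y^\sigma_F(A)\le F(A)$, and Algorithm 1 returns a global minimizer.

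### C.2 Weber's theorem

**Corollary C.2.** *Given a normalized $F$ and a vector $z$ with $z(V)=F(V)$, one can in strongly polynomial time either find a set $S$ with $z(S)>F(S)$, or write $z$ as a convex combination of at most $d$ marginal vectors of $F$.*

*Proof.* Apply Theorem 4.2 to $Q=F-z$. We are done unless it returns a set $S$ with $Q(S)=0$. In that case, recurse on the restriction of $Q$ to $S$, and on $A\mapsto Q(S\cup A)$ over $V\setminus S$. Either a negative value of $Q$ is found, or the sparse coupling of the two distributions gives the combination. There are at most $2d-1$ calls. ∎

### C.3 Distributive lattices

Let $\prec$ be a partial order on $V$, let $\mathcal D$ be its family of down-sets, and let $F:\mathcal D\to\mathbb R$ be normalized. The Lovász extension is now defined on $\operatorname{conv}\{\mathbf 1_A:A\in\mathcal D\}$, using linear extensions of $\prec$. Accordingly, call $X\in\mathcal D$ Clarke stationary if some distribution on linear extensions through $X$ has a mean marginal vector $y$ with $y(X)\le y(A)$ for all $A\in\mathcal D$. Taking $n$ disjoint chains of $k-1$ elements gives the relaxation on $\{0,\dots,k-1\}^n$ studied by Orfanides et al. (2025).

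**Corollary C.3.** *Given $X^0\in\mathcal D$ and any number $M>0$ with $|F|\le M$, one can find in strongly polynomial time a Clarke stationary $X\in\mathcal D$ with $F(X)\le F(X^0)$, together with a certificate.*

*Proof.* Let $S^\circ$ be the largest down-set contained in $S$. Let $\kappa(S)$ count the pairs $p\prec q$ with $q\in S$ and $p\notin S$. Apply Theorem 4.1 to

$$\hat F(S)=F(S^\circ)+3M\kappa(S).$$

We have $\hat F=F$ on $\mathcal D$ and $\hat F\ge2M$ elsewhere. So the output $X$ lies in $\mathcal D$, and $F(X)\le F(X^0)$.

For each $\sigma$ in the certificate, refine the chain $(S_k^\sigma)^\circ$ to a linear extension $\tau$. It passes through $X$. When $p=\sigma(k)$ is added, the down-set either stays the same, or gains $p$ and some elements $q\succ p$ that precede $p$ in $\sigma$. Hence

$$y^\sigma_{\hat F}=y^\tau_F+\sum\gamma_{pq}(e_q-e_p),$$

where the sum is over pairs $p\prec q$ with $q$ before $p$ in $\sigma$. Each $\gamma_{pq}$ equals $3M$ or $3M-(y^\tau_F)_q$, and so is nonnegative.

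For $A\in\mathcal D$ we have $(e_q-e_p)(A)\le0$, and thus $y^\tau_F(A)\ge y^\sigma_{\hat F}(A)$. Averaging and applying (4) to $\hat F$ gives

$$\mathbb E\,y^\tau_F(A)\ge F(X)=\mathbb E\,y^\tau_F(X).\qquad∎$$
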